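# On the Testability of Arbitrary Identifying Assumptions in Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Topic models are not identified, and the usual remedy, anchor words, is known to be testable. We ask whether any remedy is not. Call an assumption a *normalization* if it cannot be tested and yet permits locally uniformly consistent estimation of the topics. A model with $V$ terms, $D$ documents and $K$ topics has a normalization if and only if $K\le 2$ or $K=\min\{V,D\}$. The obstruction extends to individual features of the model. When $K\ge3$, a continuous feature that leaves out $K+6$ terms and $K+1$ documents can be estimated in this sense under an untestable assumption only if it is identified with no assumption at all. Untestable assumptions also do little to reduce minimax error, and for the similarity between two documents they do nothing once $K\geq 8$. A list of identifying assumptions escapes joint refutation only if its length is of the order of the number of parameters. Finally, any estimator that is accurate under an assumption yields a finite-sample test of that assumption.

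JEL codes: C12, C38, C55

KEYWORDS: Topic Models, Normalization, Partial Identification, Nonnegative Matrix Factorization, Hypothesis Testing.

## 1 Introduction

A topic model describes each of $D$ documents as a mixture of $K$ probability distributions, or topics, over a vocabulary of $V$ terms. The data reveal the $V\times D$ matrix $P$ of term probabilities. They do not reveal how $P$ factors into topics $A$ and topic shares $W$. Researchers therefore add an assumption, such as the existence of anchor words (Arora, Ge & Moitra 2012) or the sufficiently scattered condition (Huang, Fu & Sidiropoulos 2016, Chen, He, Yang & Liang 2022).

Freyaldenhoven, Ke, Li & Montiel Olea (2023) show that the anchor words assumption is a normalization when $K=2$, but is testable when $2<K<\min\{V,D\}$. They reject it in a corpus of Federal Open Market Committee (FOMC) transcripts, and they propose looking for a weaker identifying assumption. This raises the question of where such a search can end. Is there an identifying assumption that the data can never reject? Other models have one. The Cholesky ordering in a structural vector autoregression, for example, fits every reduced form and makes the structural parameters a smooth function of it.

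This paper shows that topic models do not. We allow an assumption to be *any* subset of the parameter space. We ask only that it support estimation that is consistent uniformly over compact sets of well-behaved matrices $P$, and we call this property *stable identification*. Every closed assumption that gives point identification has it.

Our first result (Theorem 1) determines when a normalization exists: exactly when $K\le2$ or $K=\min\{V,D\}$. It also covers a researcher who keeps a list of identifying assumptions, hoping that at least one will always survive testing. Outside these cases, and when $\max\{V,D\}\ge 2K$, the shortest such list has length of order $K(V+D)$. This is the order of the number of parameters.

Most applications need much less than the full parameter. Hansen, McMahon & Prat (2018), for instance, use the concentration of a document's topic shares and the similarity between the shares of different documents. One might hope that an untestable assumption could pin down a few such quantities. Our second result (Theorem 2) rules this out. For $K\ge3$, consider any continuous feature that leaves out $K+6$ terms and $K+1$ documents. An untestable assumption stably identifies it *if and only if it was identified to begin with*.

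Our third result (Theorem 3) concerns assumptions that aim only to reduce ambiguity. For features of the topic shares, no untestable assumption brings the minimax error below half the worst-case ambiguity of the unrestricted model with six fewer topics. For the similarity between two documents, which lies in $[0,1]$, the minimax error under every untestable assumption is exactly $1/2$. An estimator that ignores the data does as well.

Our fourth result (Theorem 4) supplies the tests. Split each document in two, run an estimator on each half, and ask whether a single topic model agrees with the data and with both estimates. This test controls size under every assumption for which the estimator is accurate. Its power bound, and the document length it requires, depend neither on the assumption nor on the estimator.

The arguments draw on several earlier ideas. Mond, Smith & van Straten (2003) describe the factorizations of a fixed $P$ as simplices nested between two polytopes, and show that this set can be disconnected. Vavasis (2010) and Arora, Ge, Kannan & Moitra (2012) use planar configurations with finitely many nested triangles to prove computational hardness. Our two planar constructions adapt theirs. Krone & Kubjas (2021) add rows and columns to make a factorization unique. The question here is different: whether *any* rule can choose among factorizations, or among the values of a given feature, as $P$ varies.

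The closest result in spirit is the nonexistence of continuous canonical forms for linear systems (Hazewinkel 1977). Gao (2026) shows that particular econometric normalizations can create singularities that affect uniform inference. The link between testability and closures follows Canay, Santos & Shaikh (2013), and the use of covering theorems to bound replicability follows Chase, Moran & Yehudayoff (2023) and Dixon, Pavan, Vander Woude & Vinodchandran (2023). To our knowledge, earlier results on testability in topic models each concern one specified assumption.

Section 2 sets up the model. Section 3 states the results, and Section 4 concludes. The proofs of the theorems are in Appendix A.

## 2 Model

### 2.1 Notation

We write $\mathbf 1$ for a vector of ones, $e_j$ for a unit vector, $\mathbb I$ for an identity matrix, and $\|\cdot\|$ for the Frobenius norm. A matrix is *stochastic* if it is nonnegative and its columns sum to one. It is *positive* if all its entries are. A *monomial* matrix is a permutation matrix times a diagonal matrix with positive diagonal. We use the standard fact that if $Q$ and $Q^{-1}$ are both nonnegative, then $Q$ is monomial.

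### 2.2 Statistical model

The parameter space $\Theta$ consists of the pairs $\theta=(A,W)$ of stochastic matrices of dimensions $V\times K$ and $K\times D$, both of rank $K$, such that $A$ has no zero row. Let $P(\theta)\equiv AW$ and $\mathcal P\equiv P(\Theta)$. Each document has $N$ words, and the count vectors are independent with

$$Y_{\bullet d}\sim \text{Multinomial}(N,AW_{\bullet d}),\qquad d=1,\dots,D.$$

The matrix of sample frequencies $\widehat P\equiv Y/N$ satisfies

$$\mathbb E_\theta\|\widehat P-P(\theta)\|^2\le D/N. \tag{1}$$

Let $\mathcal Q$ be the group of invertible $K\times K$ matrices with unit column sums, and write $\theta Q\equiv(AQ,Q^{-1}W)$. The parameters observationally equivalent to $\theta$ are exactly the nonnegative pairs $\theta Q$ with $Q\in\mathcal Q$. They form the *identified set*.

We call $P$ *regular* if $P=AW$ for some $(A,W)\in\Theta$ with $A$ and $W$ positive. The set of regular matrices is $\mathcal P^\circ$. Drawing the columns of $A$ and $W$ from Dirichlet distributions gives a regular $P$ with probability one. We use three elementary facts.

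**(F1)** *If $P(\theta_n)\to P\in\mathcal P$, then a subsequence of $\theta_n$ converges in $\Theta$.* Stochastic matrices form a compact set. Any limit has product $P$, so it has full rank and no zero row.

**(F2)** *$\mathcal P^\circ$ is dense in $\mathcal P$.* For $\eta\in(0,1)$ let $S_n\equiv(1-\eta)\mathbb I_n+\eta\mathbf 1\mathbf 1^\top/n$ and $\theta^\eta\equiv(S_VA,WS_D)$. Then $\theta^\eta$ is positive and tends to $\theta$ as $\eta\to0$. Note that $(\theta Q)^\eta=\theta^\eta Q$.

**(F3)** *$\mathcal P^\circ$ is open in the manifold of rank-$K$ matrices with unit column sums, which has dimension $K(V+D-K)-D$. Through each positive $\theta$ there passes a smooth local right inverse of $P(\cdot)$.* Choose $G$ with $WG=\mathbb I$, so that $\mathbf 1^\top G=\mathbf 1^\top$. For $P'$ in the manifold and near $P(\theta)$, let $A'=P'G$ and let $W'$ solve $A'W'=P'$. Both matrices have unit column sums, and both are positive by continuity.

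### 2.3 Identifying assumptions as statistical hypotheses

An *assumption* is an arbitrary set $R\subseteq\Theta$. Our notion of testability is that of Freyaldenhoven et al. (2023), with the document length and the level left free.

**Definition 1.** *An assumption $R$ is testable if, for some $N$, there are a test $\phi$ and a parameter $\theta_1\in\Theta$ with $\mathbb E_{\theta_1}[\phi(Y)]>\sup_{\theta\in R}\mathbb E_\theta[\phi(Y)]$. Otherwise it is untestable.*

A *feature* is a continuous map $g$ from $\Theta$ to a metric space, with metric $\mathrm d$, that is invariant to relabeling the topics. The topics themselves are a feature, under the metric $\min_\Pi\|A-A'\Pi\|$, where $\Pi$ ranges over permutation matrices. We say that $R$ *identifies* $g$ if observationally equivalent elements of $R$ give the same value of $g$.

**Definition 2.** *An assumption $R$ stably identifies $g$ if, for every compact $\mathcal K\subset\mathcal P^\circ$, there are estimators $\widehat g_N$ such that for all $\delta>0$*

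$$\sup_{\theta\in R:\,P(\theta)\in\mathcal K}\mathbb P_\theta\big(\mathrm d(\widehat g_N,g(\theta))>\delta\big)\to0\quad\text{as }N\to\infty.$$

*A normalization is an untestable assumption that stably identifies the topics.*

The estimator may depend on both $R$ and $\mathcal K$. On $\mathcal K$ the entries and the $K$-th singular value of $P$ are bounded away from zero. Our negative results are therefore not driven by vanishing word probabilities or by a loss of rank.

**Proposition 1.**

*(a) $R$ is untestable if and only if $P(R)$ is dense in $\mathcal P$. If $R$ is testable, there are tests whose size tends to zero and whose power tends to one on a nonempty open set of parameters.*

*(b) $R$ stably identifies $g$ if and only if $\mathrm d(g(\theta_n),g(\theta_n'))\to0$ whenever $\theta_n,\theta_n'\in R$ and $P(\theta_n)$ and $P(\theta_n')$ tend to the same regular matrix.*

*(c) If $R$ is closed in $\Theta$ and identifies $g$, then it stably identifies $g$.*

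*Proof.* (a) A rejection probability is a polynomial in $P$, so density implies untestability. Suppose instead that some $P_1\in\mathcal P$ is farther than $3r>0$ from $P(R)$, and reject when $\|\widehat P-P_1\|\le2r$. By (1) the size is at most $D/(Nr^2)$. The power is at least $1-D/(Nr^2)$ whenever $\|P(\theta)-P_1\|<r$.

(b) Suppose the condition holds. By compactness, for each $\delta$ there is $r>0$ such that two elements of $R$ with products in $\mathcal K$ and within $2r$ of each other have $g$-values within $\delta$. Report $g(\widehat\theta)$ for any $\widehat\theta\in R$ whose product is in $\mathcal K$ and within $r$ of $\widehat P$. Apply (1), and let $\delta$ decrease slowly with $N$.

Suppose the condition fails. Along a subsequence, $\mathrm d(g(\theta_n),g(\theta_n'))>2\delta>0$ and all products lie in a compact subset of $\mathcal P^\circ$. For fixed $N$, the total variation distance between the laws of $Y$ under $\theta_n$ and $\theta_n'$ tends to zero. Every estimator therefore satisfies

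$$\liminf_n\Big[\mathbb P_{\theta_n}\big(\mathrm d(\widehat g,g(\theta_n))>\delta\big)+\mathbb P_{\theta'_n}\big(\mathrm d(\widehat g,g(\theta'_n))>\delta\big)\Big]\ge1 .$$

(c) This follows from (b) and (F1). $\square$

The anchor words assumption is closed and identifies the topics, so it identifies them stably.

## 3 Main Theoretical Results

### 3.1 When does a normalization exist?

We begin with an example in which $K=3$ and $V=D=4$. Represent the distribution $\tfrac14(1+x,\,1-x,\,1+y,\,1-y)$ by the point $(x,y)$ of the square $[-1,1]^2$. For $|s|\le1/2$, let $P_s$ have the four documents

$$(-1,0),\qquad(1,0),\qquad\Big(s,\ \pm\tfrac{1+|s|}{2}\Big). \tag{2}$$

The case $s=0$ is the configuration of Vavasis (2010). A factorization of $P_s$ is a triangle inside the square that contains the four points.

Such a triangle meets each vertical edge of the square in a vertex or in a side. It cannot have a side on both edges. It cannot meet both in a vertex either, because the segment from $(-1,0)$ to $(1,0)$ would then be a side, and there are documents above and below it. Its vertices are therefore $(\sigma,b_1)$, $(\sigma,-b_2)$ and $(-\sigma,0)$, where $\sigma=\pm1$ and $b_1,b_2\le1$. The last two documents require $1+|s|\le b_j(1+\sigma s)$ for $j=1,2$. The factorizations are thus exactly

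$$\Delta_\sigma\equiv\operatorname{conv}\{(\sigma,1),(\sigma,-1),(-\sigma,0)\},\qquad \sigma s\ge0. \tag{3}$$

As $s$ moves from $-1/2$ to $1/2$, any rule for choosing topics must jump from $\Delta_{-1}$ to $\Delta_{1}$. The jump is large: the first document changes from an even mixture of two topics to a single topic. An assumption can avoid the jump only by excluding part of the path, and then it can be tested. Lemma 1 in the appendix shows that this obstruction persists when the path is pushed into $\mathcal P^\circ$.

To measure the obstruction, let $m^*(V,D,K)$ be the least $m$ for which there are assumptions $R_1,\dots,R_m$ that each stably identify the topics and whose union is untestable. A normalization exists if and only if $m^*=1$.

**Theorem 1.** *If $K\le2$ or $K=\min\{V,D\}$, then $m^*=1$. Otherwise*

$$L^*\le m^*\le K(V+D-K)-D+1,$$

*where*

$$L^*\equiv1+\Big\lfloor \frac K3\Big\rfloor\max\Big\{1,\ \Big\lceil\frac{\max\{V,D\}-K}{4}\Big\rceil-1\Big\}\ \ge2. \tag{4}$$

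*In particular, if $2<K<\min\{V,D\}$, every assumption that stably identifies the topics is testable. If in addition $\max\{V,D\}\ge2K$, then $K(V+D)/160\le m^*\le K(V+D)$.*

*Proof.* See Appendix A.3. $\square$

**Remark 1.** The two FOMC corpora of Freyaldenhoven et al. (2023) have $(V,D,K)=(200,148,4)$ and $(150,148,5)$. These give $L^*=49$ and $L^*=37$. At the first set of dimensions, any 48 stably identifying assumptions are rejected simultaneously on an open set of correctly specified topic models, with probability tending to one.

### 3.2 What can an untestable assumption identify?

Theorem 1 leaves open the possibility that the jumps do not affect the feature a researcher cares about. The next theorem shows that they affect every unidentified feature, provided the feature leaves out a few terms and documents.

**Theorem 2.** *Let $K\ge3$, $V\ge2K+5$ and $D\ge2K+1$. Let $g$ be a feature that does not depend on the last $K+6$ rows of $A$ or on the last $K+1$ columns of $W$. The following are equivalent:*

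*(i) Some closed, untestable assumption identifies $g$.*

*(ii) Some untestable assumption stably identifies $g$.*

*(iii) $g$ is identified without any assumption; that is, $g(\theta)$ is a function of $AW$.*

*Proof.* See Appendix A.4. $\square$

**Remark 2.** The theorem fails for $K=2$, where anchor words are untestable and identify every feature. Some restriction on $g$ is also needed. The smallest entry of $A$ is not identified, but the assumption that $A$ has a zero entry identifies it. That assumption is untestable, since one topic can always be moved away from another until it reaches the boundary of the simplex.

An assumption might still be useful if it reduced the ambiguity about $g$ without removing it. To study this, let $g(\theta)=h(W_{\bullet1},\dots,W_{\bullet D_0})$. Here $h$ is a continuous real function of stochastic $K\times D_0$ matrices that is invariant to row permutations. The limiting minimax error under $R$ is

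$$\operatorname{err}(R)\equiv\sup_{\mathcal K}\ \limsup_{N\to\infty}\ \inf_{\widehat g}\ \sup_{\theta\in R:\,P(\theta)\in\mathcal K}\mathbb E_\theta|\widehat g-g(\theta)|,$$

where $\mathcal K$ ranges over compact subsets of $\mathcal P^\circ$. Observationally equivalent share matrices have the same row space. We therefore measure the worst-case ambiguity with $k$ topics by

$$\omega_k\equiv\sup\big\{|h(U)-h(U')|:\ U,U'\text{ have the same row space and at most }k\text{ nonzero rows each}\big\}.$$

**Theorem 3.** *Let $K\ge8$, $V\ge3K$ and $D\ge D_0+3K$. Every untestable assumption $R$ satisfies*

$$\tfrac12\,\omega_{K-6}\ \le\ \operatorname{err}(R)\ \le\ \operatorname{err}(\Theta)\ \le\ \tfrac12\,\omega_K .$$

*Proof.* See Appendix A.5. $\square$

**Remark 3.** For the Herfindahl index $h=\sum_kw_{k1}^2$ we have $\omega_k=1-1/k$. No untestable assumption improves its minimax error by more than $3/(K(K-6))$.

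For the Bhattacharyya similarity $h=\sum_k\sqrt{w_{k1}w_{k2}}$, compare $U=\mathbb I_2$ with a nonsingular $U'$ whose columns are nearly equal. This gives $\omega_k=1$ for all $k\ge2$. Hence $\operatorname{err}(R)=1/2$ for every untestable $R$, and the constant estimator $1/2$ is minimax.

### 3.3 Testing an arbitrary identifying assumption

Let $\widehat g$ be any estimator, possibly randomized, for documents of length $N$. Fix a compact set $\mathcal K\subset\mathcal P^\circ$. We say that $\widehat g$ is *$(\delta,\beta)$-accurate under $R$* if

$$\mathbb P_\theta\big(\mathrm d(\widehat g,g(\theta))>\delta\big)\le\beta\quad\text{for all }\theta\in R\text{ with }P(\theta)\in\mathcal K.$$

Suppose the documents have length $mN$, with $m\ge2$. Split each at random into $m$ equal parts, which gives $m$ independent corpora. Let $\widehat g_1,\dots,\widehat g_m$ be the results of independent runs of the estimator on these corpora. Let $\widehat P$ be the pooled frequency matrix, and set $r\equiv\sqrt{D/(mN\beta)}$. The test $\phi^*$ rejects if and only if every $\theta\in\Theta$ with $\|P(\theta)-\widehat P\|\le r$ satisfies

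$$P(\theta)\in\mathcal K\qquad\text{and}\qquad\max_j\mathrm d(\widehat g_j,g(\theta))>\delta. \tag{5}$$

**Theorem 4.** *Consider any of the following cases:*

*(a) $g$ is the topics, $2<K<\min\{V,D\}$, $L=L^*$, and $\delta>0$ is small enough.*

*(b) $g$ is as in Theorem 2 and is not identified, $L=2$, and $\delta>0$ is small enough.*

*(c) $g$ is as in Theorem 3, $L=2$, and $0<\delta<\omega_{K-6}/2$.*

*There are a compact $\mathcal K\subset\mathcal P^\circ$ and a constant $N_0$ such that the following holds for all $m\ge2$, all $\beta\in(0,1)$, all $N\ge N_0/\beta$, and every estimator $\widehat g$.*

*The test $\phi^*$ has size at most $(m+1)\beta$ for every assumption under which $\widehat g$ is $(\delta,\beta)$-accurate. Moreover, there is a positive $\theta\in\Theta$ with*

$$\mathbb E_\theta[\phi^*]\ \ge\ 1-\beta-L^{1-m}.$$

*Proof.* See Appendix A.6. $\square$

**Remark 4.** At the dimensions of the first FOMC corpus, case (a) with $m=2$ and $\beta=0.01$ gives a 3% test with power above 96% at some parameter. The power bound does not involve any assumption, so it is also a statement about algorithms. For every estimator, including every Bayesian or penalized one, there is a regular topic model at which it fails to replicate or fails to fit.

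The constant $N_0$, and $\delta$ in cases (a) and (b), come from compactness arguments and are not explicit. We make no claim that (5) is easy to compute.

**Remark 5.** The uniformity in Definition 2 cannot be dropped. Choosing one factorization $s(P)$ for each $P$ always gives an untestable assumption that is identifying in the algebraic sense. An example is the minimum-volume factorization with some rule for ties. Our results say that every such choice is discontinuous, and the next corollary shows that this also matters on average.

**Corollary 1.** *In any case of Theorem 4, let $s:\mathcal P\to\Theta$ be measurable with $P(s(P))=P$. Draw the columns of $A$ and $W$ from independent Dirichlet distributions, and then draw $Y$. There is $c>0$ such that, for all large $N$ and every estimator,*

$$\mathbb P\big(\mathrm d(\widehat g,\,g(s(AW)))>\delta\big)\ge c\,N^{-1/2}.$$

*Proof.* See Appendix A.6. $\square$

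The root mean squared error, averaged over the prior, is thus at least of order $N^{-1/4}$. By (1), the corresponding rate for $P$ is $N^{-1/2}$.

## 4 Conclusion

The testability of anchor words is not due to the particular form of that assumption. When $2<K<\min\{V,D\}$, every assumption that makes the topics stably estimable restricts the distribution of the data. Under the conditions of Theorem 2, so does every assumption that makes a single unidentified feature stably estimable. A researcher who wants uniform guarantees therefore has two options. One is to impose a substantive assumption and test it. The other is to report bounds, as in Ke, Montiel Olea & Nesbit (2024).

Nothing in the proofs is specific to text. They apply as they stand to finite mixtures with a discrete outcome and a discrete covariate that shifts only the mixing weights (Henry, Kitamura & Salanié 2014). Two questions remain open: whether the loss of six topics in Theorem 3 can be reduced, and what the exact constant in Theorem 1 is.

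## References

Arora, S., Ge, R., Kannan, R. & Moitra, A. (2012), 'Computing a nonnegative matrix factorization – provably', *Proceedings of STOC*, 145–162.

Arora, S., Ge, R. & Moitra, A. (2012), 'Learning topic models – going beyond SVD', *Proceedings of FOCS*, 1–10.

Bochnak, J., Coste, M. & Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer.

Canay, I. A., Santos, A. & Shaikh, A. M. (2013), 'On the testability of identification in some nonparametric models with endogeneity', *Econometrica* **81**(6), 2535–2559.

Chase, Z., Moran, S. & Yehudayoff, A. (2023), 'Stability and replicability in learning', *Proceedings of FOCS*.

Chen, Y., He, S., Yang, Y. & Liang, F. (2022), 'Learning topic models: Identifiability and finite-sample analysis', *Journal of the American Statistical Association*.

De Loera, J. A., Peterson, E. & Su, F. E. (2002), 'A polytopal generalization of Sperner's lemma', *Journal of Combinatorial Theory, Series A* **100**(1), 1–26.

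Dixon, P., Pavan, A., Vander Woude, J. & Vinodchandran, N. V. (2023), 'List and certificate complexities in replicable learning', *Advances in Neural Information Processing Systems* **36**.

Freyaldenhoven, S., Ke, S., Li, D. & Montiel Olea, J. L. (2023), 'On the testability of the anchor words assumption in topic models', working paper.

Gao, W. (2026), 'When "normalization without loss of generality" loses generality', arXiv:2603.27762.

Hansen, S., McMahon, M. & Prat, A. (2018), 'Transparency and deliberation within the FOMC: A computational linguistics approach', *Quarterly Journal of Economics* **133**(2), 801–870.

Hazewinkel, M. (1977), 'Moduli and canonical forms for linear dynamical systems II: The topological case', *Mathematical Systems Theory* **10**, 363–385.

Henry, M., Kitamura, Y. & Salanié, B. (2014), 'Partial identification of finite mixtures in econometric models', *Quantitative Economics* **5**(1), 123–144.

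Huang, K., Fu, X. & Sidiropoulos, N. D. (2016), 'Anchor-free correlated topic modeling: Identifiability and algorithm', *Advances in Neural Information Processing Systems* **29**.

Ke, S., Montiel Olea, J. L. & Nesbit, J. (2024), 'Robust machine learning algorithms for text analysis', *Quantitative Economics* **15**(4).

Krone, R. & Kubjas, K. (2021), 'Uniqueness of nonnegative matrix factorizations by rigidity theory', *SIAM Journal on Matrix Analysis and Applications* **42**(1).

Mond, D., Smith, J. & van Straten, D. (2003), 'Stochastic factorizations, sandwiched simplices and the topology of the space of explanations', *Proceedings of the Royal Society A* **459**, 2821–2845.

Ostrand, P. A. (1971), 'Covering dimension in general spaces', *General Topology and its Applications* **1**(3), 209–221.

Shitov, Y. (2016), 'A universality theorem for nonnegative matrix factorizations', arXiv:1606.09068.

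Vavasis, S. A. (2010), 'On the complexity of nonnegative matrix factorization', *SIAM Journal on Optimization* **20**(3), 1364–1377.

## A Main Appendix

### A.1 Forks

All our lower bounds come from one kind of object. For a vertex $i$ of a convex polytope $\Lambda$, let $\operatorname{st}(i)$ be the set of points of $\Lambda$ that lie in no face omitting $i$. This set is open in $\Lambda$ and contains no other vertex.

**Definition 3.** *A fork for $g$, of order $L\ge2$ and resolution $\delta>0$, consists of a polytope $\Lambda$ of dimension $L-1$, a continuous map $\lambda\mapsto P_\lambda$ from $\Lambda$ to $\mathcal P$, and open sets $G_i$ indexed by the vertices of $\Lambda$. The sets $G_i$ are at pairwise distance greater than $2\delta$, and*

$$P(\theta)=P_\lambda\ \Longrightarrow\ g(\theta)\in G_i\ \text{ for some } i \text{ with }\lambda\in\operatorname{st}(i). \tag{6}$$

**Lemma 1.** *If $g$ has a fork, then it has one with the same $\Lambda$ and $G_i$ such that, for some $\rho>0$:*

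*(a) The conclusion of (6) holds whenever $\|P(\theta)-P_\lambda\|\le\rho$.*

*(b) The set $\mathcal K\equiv\{P\in\mathcal P:\min_\lambda\|P-P_\lambda\|\le\rho\}$ is a compact subset of $\mathcal P^\circ$.*

*Proof.* Suppose $\|P(\theta_n)-P_{\lambda_n}\|\to0$. By (F1), a subsequence of $(\theta_n,\lambda_n)$ converges to some $(\theta,\lambda)$ with $P(\theta)=P_\lambda$. The conclusion of (6) is an open condition, so it holds eventually along the subsequence. Hence (a) holds for the original fork with some radius $2\rho_0>0$.

Now replace $P_\lambda$ by the regular matrix $S_VP_\lambda S_D$ from (F2), with $\eta$ so small that no $P_\lambda$ moves by more than $\rho_0$. Then (a) holds for every $\rho\le\rho_0$. For small $\rho$, every limit point of $\mathcal K$ has rank $K$ and unit column sums, and lies in $\mathcal P^\circ$ by (F3). This gives (b). $\square$

From now on, every fork is taken to have these properties. The next lemma is a covering form of the polytopal Sperner lemma (De Loera, Peterson & Su 2002).

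**Lemma 2.** *Suppose $\Lambda$ is covered by sets $E_i\subseteq\operatorname{st}(i)$ that are all open or all closed. Then some point lies in at least $L$ of them.*

*Proof.* By compactness, closed sets can be enlarged to open subsets of $\operatorname{st}(i)$ without creating new intersections. So assume the sets are open, and take a partition of unity $\chi_i$ subordinate to them.

The map $f(\lambda)=\sum_i\chi_i(\lambda)\,i$ sends each face of $\Lambda$ into itself. On the boundary it is therefore homotopic to the identity, and so $f$ is onto. If no point lay in $L$ of the sets, the image of $f$ would be contained in finitely many polytopes of dimension at most $L-2$. This is a contradiction. $\square$

**Lemma 3.** *Suppose $g$ has a fork of order $L$ and resolution $\delta$. Let $R_1\cup\dots\cup R_m$ be untestable, with $m<L$. Then some $R_j$ contains sequences $\theta_n,\theta'_n$ whose products lie in $\mathcal K$ and have a common limit, and for which $\mathrm d(g(\theta_n),g(\theta_n'))>2\delta$. In particular, $R_j$ does not stably identify $g$.*

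*Proof.* Let $E_{ji}$ be the set of $\lambda$ for which $P_\lambda$ lies in the closure of $\{P(\theta):\theta\in R_j,\ g(\theta)\in G_i\}$. This set is closed. It is contained in $\operatorname{st}(i)$, by Lemma 1(a) and because the $G_i$ are disjoint. The sets $E_{ji}$ cover $\Lambda$, by Proposition 1(a) and Lemma 1(a).

By Lemma 2, some $\lambda$ belongs to $\bigcup_jE_{ji}$ for $L$ different vertices $i$. Since $m<L$, two of these vertices share the same $j$. This gives the two sequences, and Proposition 1(b) gives the last claim. $\square$

### A.2 Systems and switches

It is convenient to ignore column sums while building forks. A *system* of rank $k$ is a pair of real matrices $(F,H)$, where $F$ has $k$ columns, rank $k$ and no zero row, and $H$ has $k$ rows, rank $k$ and no zero column. A *solution* is an invertible $T$ with

$$FT\ge0,\qquad T^{-1}H\ge0.$$

We do not distinguish between solutions that differ by a monomial factor on the right.

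Solutions correspond to the ways of writing $FH$ as a sum of $k$ nonnegative rank-one terms. These decompositions are preserved when rows or columns are repeated or multiplied by positive numbers. They are also preserved by transposition: $T$ solves $(F,H)$ if and only if $T^{-\top}$ solves $(H^\top,F^\top)$. Suppose a system of rank $K$ has a solution, and let $P$ be $FH$ with its columns rescaled to sum to one. Then $P\in\mathcal P$, and the solutions correspond to the identified set of $P$, up to labels.

**Lemma 4.** *Suppose $F$ and $H$ have nonsingular $k\times k$ submatrices $F_0$ and $H_0$ that are block diagonal with the same square blocks. Then every solution is block diagonal with these blocks, after permuting its columns.*

*Proof.* The block-diagonal matrix $F_0H_0=(F_0T)(T^{-1}H_0)$ is a sum of $k$ nonzero, nonnegative rank-one terms. The support of each term is a rectangle, so it lies within one block. Each block needs at least as many terms as its rank, and hence has exactly that many. After a permutation of columns, $F_0T$ is block diagonal, and therefore so is $T$. $\square$

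An *$M$-state switch* is a family of rank-three systems $(a(t),w(t))$, continuous in $t$ near $0\in\mathbb R^M$, together with distinct solutions $\Delta^1,\dots,\Delta^M$ at $t=0$. We require that the solutions at $t$ be exactly the $\Delta^i$ with $t_i=\max_jt_j$. We order rows and columns so that the first three rows of $a(t)$ are linearly independent, and likewise the first three columns of $w(t)$.

We identify a point $(x,y)$ with the column $(1,x,y)^\top$, an affine function with a row, and a triangle with the matrix of its vertices. The example (2)–(3), with $s=t_2-t_1$, is then a two-state switch with four rows and four columns.

The next lemma gives more states without adding columns. Let $Z\equiv\operatorname{conv}\{(\pm1,0),(0,\pm1)\}$. Let $\Delta(\varphi)$ be the equilateral triangle circumscribed about $Z$ whose outward unit normals $u_j(\varphi)$ have angles $\varphi+2\pi j/3$, for $j=0,1,2$.

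**Lemma 5.** *There is $\varphi_0>0$ such that the following holds for any distinct $\varphi_1,\dots,\varphi_M\in[-\varphi_0,\varphi_0]$. The polygon $O\equiv\operatorname{conv}\bigcup_i\Delta(\varphi_i)$ has $3M$ vertices, and the only triangles between $Z$ and $O$ are the $\Delta(\varphi_i)$.*

*Moreover, the derivative of $\Delta(0)^{-1}\Delta(\varphi)$ at $\varphi=0$ has no zero off-diagonal entry.*

*Proof.* STEP 1: *The vertices move on circles.* For $|\varphi|<\pi/12$, side $j$ of $\Delta(\varphi)$ touches $Z$ only at $p_j$, where $p_0=(1,0)$, $p_1=(0,1)$ and $p_2=(0,-1)$. Each $p_j$ is interior to its side. Let $\{c,j,l\}=\{0,1,2\}$, and let $x_c(\varphi)$ be the vertex on sides $j$ and $l$. It sees the chord $p_jp_l$ at angle $\pi/3$, so it moves on a fixed circle $C_c$ through $p_j$ and $p_l$.

Differentiating $u_j^\top(x_c-p_j)=0$ gives $u_j^\top\dot x_c=\dot u_j^\top(p_j-x_c)$. The right side is not zero, because $\dot u_j$ and $p_j-x_c$ are nonzero and parallel to side $j$. So the $j$-th barycentric coordinate of $x_c(\varphi)$ relative to $\Delta(0)$ has nonzero derivative at zero. This proves the last claim. It also shows that the $3M$ points $x_c(\varphi_i)$ are distinct when $\varphi_0$ is small. We call them *marked*.

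The tangent to $C_c$ at $x_c(0)$ has $p_j$ and $p_l$ strictly on its inner side, and hence also the other two vertices of $\Delta(0)$. For small $\varphi_0$, the tangent at any marked point therefore has all other marked points strictly on its inner side. So every marked point is a vertex of $O$.

STEP 2: *All other points of $O$ see $Z$ at an angle above $\pi/3$.* Let $\Omega$ be the set of points $x$ such that $\angle\,p\,x\,p'>\pi/3$ for some $p,p'\in Z\setminus\{x\}$. This set is open and contains $Z$. It also contains every point strictly inside $C_c$ that is on the same side of the chord $p_jp_l$ as $x_c(0)$. The triangle $\Delta(0)$ is covered by $Z$ and the three inscribed triangles $\operatorname{conv}\{x_c(0),p_j,p_l\}$. Hence all its points other than its vertices lie in $\Omega$.

We claim that every unmarked point of $O$ lies in $\Omega$ when $\varphi_0$ is small. If not, there are polygons $O_n$, with $\varphi_0\to0$, and unmarked points $z_n\in O_n\setminus\Omega$. A subsequence converges to a point of $\Delta(0)\setminus\Omega$, which must be some $x_c(0)$.

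Write $z_n=a_n+\tau_n(b_n-a_n)$ with $\tau_n\in[0,1]$. Here $a_n$ is a convex combination of the points $x_c(\varphi_i)$, and $b_n$ is a convex combination of the other marked points. Along a subsequence, $a_n\to x_c(0)$, $b_n$ tends to a point $b$ on the opposite side of $\Delta(0)$, and $\tau_n\to0$.

Fix $\tau>0$ such that $x_c(0)+\tau(b-x_c(0))$ is strictly inside $C_c$. For large $n$, the point $a_n+\tau(b_n-a_n)$ is also strictly inside $C_c$, while $a_n$ lies in the closed disc. So $z_n$ is strictly inside $C_c$ if $\tau_n>0$. The same holds if $\tau_n=0$, because $z_n$ is then an unmarked convex combination of marked points on $C_c$. Since $z_n\to x_c(0)$, we get $z_n\in\Omega$, a contradiction.

STEP 3: *The angles add up to $\pi$.* Take a triangle between $Z$ and $O$. Its angle is at least $\pi/3$ at a marked vertex and greater than $\pi/3$ at an unmarked one. So all three vertices are marked and all three angles equal $\pi/3$. At a vertex $x_c(\varphi_i)$, the two sides must then pass through $p_j$ and $p_l$. The triangle is thus equilateral, is circumscribed about $Z$, and shares two normals with $\Delta(\varphi_i)$. It equals $\Delta(\varphi_i)$. $\square$

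Lemma 5 yields an $M$-state switch with $4M$ rows and four columns. The columns are the vertices of $Z$. The first $3M$ rows are the edge inequalities of $O$. For each $i$, let $\ell_i$ be an affine function that vanishes at $x_0(\varphi_i)$ and is positive at all other marked points, and add the row

$$\ell_i-\big(\max_jt_j-t_i\big).$$

For small $t$, this row excludes $\Delta(\varphi_i)$ exactly when $t_i<\max_jt_j$, and it excludes no other state.

### A.3 Proof of Theorem 1

*The cases with $m^*=1$.* If $K=V$, assume $A=\mathbb I$. If $K\le2$ or $K=D$, assume that every $e_k$ is a column of $W$. In the latter cases the convex hull of the columns of $P$ is always a simplex, and the assumption says that its vertices are the topics. Each of these assumptions is closed, identifies the topics, and generates all of $\mathcal P$. By Proposition 1, each is a normalization.

*Upper bound.* Let $n^*=K(V+D-K)-D$. By (F3), $\mathcal P^\circ$ is an $n^*$-dimensional manifold, covered by open sets on which $P(\cdot)$ has a continuous right inverse. Every open cover of a metric space of covering dimension $n^*$ has an open refinement made of $n^*+1$ families of pairwise disjoint sets (Ostrand 1971). The union $\mathcal U_j$ of the $j$-th family therefore carries a continuous right inverse $s_j$.

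Shrink the sets $\mathcal U_j$ to a cover of $\mathcal P^\circ$ by relatively closed sets $\mathcal F_j\subseteq\mathcal U_j$, and put $R_j=s_j(\mathcal F_j)$. Each $R_j$ stably identifies the topics, by Proposition 1(b). Their union is untestable, by (F2) and Proposition 1(a).

*Lower bound.* By Lemma 3, it is enough to build a fork of order $L^*$. Suppose first that $V\ge D$. Let $n=\lfloor K/3\rfloor$ and $M=\max\{2,\lceil(V-K)/4\rceil\}$. Use the switch with four rows if $V-K\le4$, and the switch with $4M$ rows otherwise. In both cases the switch has $M$ states and at most $V-K+3$ rows.

Split $a(t)$ into its first three rows $a'(t)$ and its remaining rows $a''(t)$. Split $w(t)$ into its first three columns $w'(t)$ and its last column $w''(t)$. For $\mathbf t=(t^1,\dots,t^n)$, define

$$F(\mathbf t)=\begin{bmatrix}\operatorname{diag}\big(a'(t^1),\dots,a'(t^n),\mathbb I_{K-3n}\big)\\ a''(t^1)\ \ \cdots\ \ a''(t^n)\ \ \ 0\end{bmatrix},$$

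$$H(\mathbf t)=\Big[\operatorname{diag}\big(w'(t^1),\dots,w'(t^n),\mathbb I_{K-3n}\big)\quad \bar w(\mathbf t)\Big],$$

where the column $\bar w(\mathbf t)$ stacks $w''(t^1),\dots,w''(t^n)$ and $K-3n$ zeros. The product has at most $V$ rows and $K+1\le D$ columns. Repeat rows and columns until it is $V\times D$. If $D>V$, carry out the construction with $V$ and $D$ exchanged, and transpose the result.

By Lemma 4 every solution is block diagonal. The shared rows and the shared column then constrain each block separately. The solutions are therefore $\operatorname{diag}(\Delta^{i_1},\dots,\Delta^{i_n},\mathbb I)$, where each $i_j$ is a largest coordinate of $t^j$.

Let $A_i(\mathbf t)$ be the topic matrix that corresponds to $i=(i_1,\dots,i_n)$. It is continuous in $\mathbf t$. At $\mathbf t=0$ all $M^n$ solutions are present and distinct. Since $A$ and $P$ determine $W$, the matrices $A_i(0)$ are distinct up to labels. Let the $G_i$ be small balls around them.

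Let $\Lambda$ be the product of $n$ copies of the probability simplex in $\mathbb R^M$, and set $\mathbf t=\varepsilon\lambda$ for a small $\varepsilon>0$. A largest coordinate of a probability vector is positive, so $\lambda\in\operatorname{st}(i)$ whenever $i$ is a solution at $\lambda$. Thus (6) holds, and the fork has order $n(M-1)+1=L^*$.

Finally, $n\ge K/5$ and $M-1\ge(\max\{V,D\}-K)/8$. If $\max\{V,D\}\ge2K$, then $\max\{V,D\}-K\ge(V+D)/4$, and so $L^*\ge K(V+D)/160$. $\square$

### A.4 Proof of Theorem 2

Statement (iii) implies (i), with $R=\Theta$. Statement (i) implies (ii), by Proposition 1(c). By Lemma 3, it remains to build a fork of order two when (iii) fails.

STEP 1: *Reduction.* Call the last $K+6$ terms and the last $K+1$ documents *spare*. The *reduction* of $\theta$ merges the spare terms into one and deletes the spare documents. It commutes with $\theta\mapsto\theta Q$. The reduced model has $V-K-5\ge K$ terms and $D-K-1\ge K$ documents. Let $\bar\Theta$ be its parameter space.

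By hypothesis, $g$ induces a feature $\bar g$ on $\bar\Theta$. It is continuous, since a reduced parameter can be completed continuously by splitting the merged row evenly and repeating a document.

Since (iii) fails, $g(\theta)\ne g(\theta Q^*)$ for some pair in $\Theta$. By (F2) we may take both parameters to be positive. After a small perturbation of $\theta$, we may also take both matrices of its reduction to have rank $K$. We obtain positive $\bar\theta^*,\ \bar\theta^*Q^*\in\bar\Theta$ with

$$\bar g(\bar\theta^*)\ne\bar g(\bar\theta^*Q^*). \tag{7}$$

STEP 2: *The rotations of Lemma 5 generate all directions.* For a monomial matrix $\Gamma$ and small $\varphi$, let $Q_\Gamma(\varphi)\in\mathcal Q$ be the matrix

$$\Gamma^{-1}\operatorname{diag}\big(\Delta(0)^{-1}\Delta(\varphi),\,\mathbb I_{K-3}\big)\,\Gamma$$

with its columns rescaled to sum to one. Then $Q_\Gamma(0)=\mathbb I$.

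Suppose $\Gamma=\operatorname{diag}(\gamma)$. The off-diagonal entries of $\dot Q_\Gamma(0)$ are $\xi_{jl}\gamma_l/\gamma_j$ in the leading $3\times3$ block and zero elsewhere. The constants $\xi_{jl}$ are nonzero by Lemma 5. The six functions $\gamma_l/\gamma_j$ are linearly independent, so these derivatives span the six off-diagonal positions of the block. Permutations supply all other off-diagonal positions.

A matrix with zero column sums is determined by its off-diagonal entries. We can therefore choose $q=K(K-1)$ curves $Q_1,\dots,Q_q$ of this form whose derivatives are a basis of the tangent space of $\mathcal Q$ at $\mathbb I$. Decrease $\varphi_0$ so that all of them are defined on $[-\varphi_0,\varphi_0]$. By the inverse function theorem, the map

$$(\varphi_1,\dots,\varphi_q)\mapsto Q_1(\varphi_1)\cdots Q_q(\varphi_q) \tag{8}$$

sends every neighborhood of zero onto a neighborhood of $\mathbb I$ in $\mathcal Q$.

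STEP 3: *The case in which some rotation changes $\bar g$.* Suppose that for one of these curves $Q_\Gamma$, some $|\varphi|\le\varphi_0$ and some $\bar\theta\in\bar\Theta$, the parameters $\bar\theta$ and $\bar\theta Q_\Gamma(\varphi)$ are both positive and have different values of $\bar g$.

Take the switch $(a(t),w)$ with states $\Delta(0)$ and $\Delta(\varphi)$. It has eight rows and four columns. Let $B=\operatorname{diag}(\Delta(0),\mathbb I_{K-3})\Gamma$, and let $v^\top$ be the merged row of $\bar\theta$. Complete $\bar\theta$ to a pair $\theta(t)$ of real matrices with unit column sums, as follows.

- The first $K+5$ spare rows are $F(t)\equiv\kappa\operatorname{diag}(a(t),\mathbb I_{K-3})B$, where $\kappa>0$.
- The last spare row is $v^\top-\mathbf 1^\top F(t)$.
- The $K+1$ spare documents are the columns of $B^{-1}\operatorname{diag}(w,\mathbb I_{K-3})$, rescaled to sum to one. These columns are nonnegative because $Z\subset\Delta(0)$.

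Suppose $Q\in\mathcal Q$ and $\theta(t)Q\ge0$. Then $BQ$ solves the system $\big(\operatorname{diag}(a(t),\mathbb I),\operatorname{diag}(w,\mathbb I)\big)$. By Lemma 4 there are two possibilities, up to labels: either $Q=\mathbb I$ and $t_1\ge t_2$, or $Q=Q_\Gamma(\varphi)$ and $t_2\ge t_1$.

Conversely, each of these gives an element of $\Theta$ when $\kappa$ is small. Only the last spare row needs checking, and it is positive because $v^\top$ and $v^\top Q_\Gamma(\varphi)$ are positive. The two values of $g$ are $\bar g(\bar\theta)$ and $\bar g(\bar\theta Q_\Gamma(\varphi))$. Take $t=\varepsilon\lambda$ with $\lambda$ in the probability simplex of $\mathbb R^2$, and let $G_1,G_2$ be small balls around the two values. This is a fork.

STEP 4: *The case in which no rotation changes $\bar g$.* Suppose the hypothesis of Step 3 fails. Let $\bar\theta$ be positive. For small angles, all partial products in (8) keep it positive, so each factor preserves $\bar g$. Hence $\bar g(\bar\theta Q)=\bar g(\bar\theta)$ for all $Q$ near $\mathbb I$.

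The set $\mathcal S\equiv\{Q\in\mathcal Q:\bar\theta^*Q\ge0\}$ is semialgebraic, so it has finitely many connected components (Bochnak, Coste & Roy 1998, Section 2.4). For $\eta\in(0,1)$ and $Q\in\mathcal S$, the parameter $(\bar\theta^*)^\eta Q=(\bar\theta^*Q)^\eta$ is positive. So $Q\mapsto\bar g((\bar\theta^*)^\eta Q)$ is locally constant on $\mathcal S$, and hence constant on each component. Letting $\eta\to0$ shows that $\bar g(\bar\theta^*Q)$ takes only finitely many values on $\mathcal S$.

We now build a path that forces one of these values at one end and a different one at the other. Let $\bar\theta$ be positive, with merged row $v^\top$ and first document $w_1$. For $\tau\in[0,1]$ and a small fixed $\kappa>0$, define a completion $\bar\theta[\tau]\in\Theta$ as follows.

- For $j\le K$, spare row $j$ is $\kappa\big((1-\tau)v^\top+\tau e_j^\top\big)$. The other six spare rows share the rest of $v^\top$ equally.
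- For $j\le K$, spare document $j$ is $(1-\tau)w_1+\tau e_j$. The last spare document is $w_1$.

The product $P(\bar\theta[0])$ depends only on the product of $\bar\theta$. Also, $\bar\theta[1]Q\ge0$ forces $Q\ge0$ and $Q^{-1}\ge0$, so $\bar\theta[1]$ is identified up to labels.

Follow $P(\bar\theta^*[\tau])$ from $\tau=1$ to $\tau=0$, and then $P((\bar\theta^*Q^*)[\tau])$ from $\tau=0$ to $\tau=1$. This path is continuous. Every factorization of a matrix on it reduces to $\bar\theta^*Q$ for some $Q\in\mathcal S$, so its $g$-value is in the finite set found above. At the two ends, $g$ is forced to take the two different values in (7). Let $G_1$ be a small ball around $\bar g(\bar\theta^*)$, and let $G_2$ be the union of small balls around the other values. This is a fork. $\square$

### A.5 Proof of Theorem 3

The key step is to let the state of a switch constrain an arbitrary second system. Couplings of this general kind appear in the hardness constructions of Vavasis (2010) and Shitov (2016).

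Let $a$ be the matrix with rows $1\pm x$ and $1\pm y$. Let $w(s)$ contain the documents in (2). Let $\Delta_\sigma$ be as in (3), with its vertices in the order listed there.

**Lemma 6.** *Let $(F,H)$ be a system of rank $k$ with solutions $T_{-1}$ and $T_1$. There is a continuous family of systems $(F',H'(s))$, $|s|\le1/2$, of rank $k+3$, whose products consist of $FH$ and six new rows and $2k+4$ new columns, such that:*

*(a) Every solution has the form $\begin{bmatrix}\Delta_\sigma&0\\ *&T\end{bmatrix}$, where $\sigma s\ge0$, $T$ solves $(F,H)$, and $T^{-1}T_\sigma\ge0$. On the submatrix $FH$, its first three rank-one terms vanish, and its other terms are those of $T$.*

*(b) If $\sigma s\ge0$, there is a solution $T'_\sigma$ of this form with $T=T_\sigma$.*

*Proof.* Let $\ell^\top=\mathbf 1^\top F$ and $z=H\mathbf 1/(\ell^\top H\mathbf 1)$. Then $\ell^\top z=1$ and $Fz\ge0$. For every solution $T$ of $(F,H)$, the vectors $\ell^\top T$ and $T^{-1}z$ are positive, by full rank. Let $b_\sigma=(1,\sigma,0)^\top$. For small $\varepsilon>0$, define

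$$F'=\begin{bmatrix}a&0\\(0,0,1)&\ell^\top\\(0,0,-1)&\ell^\top\\0&F\end{bmatrix},\qquad 
H'(s)=\begin{bmatrix}w(s)&b_{-1}\mathbf 1^\top&b_1\mathbf 1^\top&0\\ z\mathbf 1^\top&z\mathbf 1^\top+\varepsilon T_{-1}&z\mathbf 1^\top+\varepsilon T_1&H\end{bmatrix}.$$

We call the columns of a solution topics. The coordinates of a column of $H'(s)$ in that basis are its weights.

(a) The last block of columns has product zero with the first four rows. Any topic that has positive weight in one of these columns therefore vanishes on those rows, so its first three coordinates are zero. There are at least $k$ such topics, because $H$ has rank $k$. There are at most $k$, by linear independence.

The solution is thus block lower triangular. Its upper block solves $(a,w(s))$, so we may take it to be $\Delta_\sigma$ with $\sigma s\ge0$. Its lower block $T$ solves $(F,H)$. The claim about rank-one terms follows.

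Let $y_1,y_2\in\mathbb R^k$ be the lower parts of the topics located at $(\sigma,1)$ and $(\sigma,-1)$. The fifth and sixth rows of $F'$ give $\ell^\top y_1\ge1$ and $\ell^\top y_2\ge1$. The column $(b_\sigma;z)$ belongs to the first block of $H'(s)$. Its weights on the first three topics are $(\tfrac12,\tfrac12,0)$, and its weights on the last $k$ are

$$c=T^{-1}\big(z-\tfrac12(y_1+y_2)\big)\ge0.$$

We have $\ell^\top Tc\le0$, while $\ell^\top T$ is positive. Hence $c=0$. The columns $(b_\sigma\mathbf 1^\top;\,z\mathbf 1^\top+\varepsilon T_\sigma)$ then have weights $\varepsilon T^{-1}T_\sigma$ on the last $k$ topics. So $T^{-1}T_\sigma\ge0$.

(b) Take the lower left block to be $[\,z\ \ z\ \ 0\,]$. Then $F'T'_\sigma\ge0$, since $\ell^\top z=1$ and $Fz\geq0$. All weights on the first three topics are nonnegative, by (3). The last block of columns has weights $T_\sigma^{-1}H\ge0$ on the last $k$ topics. Any other column has the form $(1,x,y;\zeta)$ with $|x|\le1$, and its weights on the last $k$ topics are

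$$T_\sigma^{-1}\Big(\zeta-\frac{1+\sigma x}{2}\,z\Big).$$

These are nonnegative when $\zeta=z$. For the block with $b_\sigma$ they equal $\varepsilon\mathbb I$. For the block with $b_{-\sigma}$ they equal $T_\sigma^{-1}(z\mathbf 1^\top+\varepsilon T_{-\sigma})$, which is positive for small $\varepsilon$. $\square$

*Lower bound in Theorem 3.* Let $k=K-6$ and $0<\delta<\omega_k/2$. We build a fork of resolution $\delta$.

STEP 1: *A system with two prescribed solutions.* Choose stochastic $k\times D_0$ matrices $U_{-1}$ and $U_1$ with the same row space and with $|h(U_{-1})-h(U_1)|>2\delta$. Here $h$ is evaluated after adding six zero rows. Multiplying both on the left by $S_k$, with $\eta$ small, lets us assume that they are positive.

The two matrices have the same kernel. So the map that sends each column of $U_1$ to the same column of $U_{-1}$ extends to a linear bijection of their column spans, and it preserves coordinate sums. Complete bases of the two spans by vectors of sum zero. This gives an invertible $Q$ with unit column sums and $QU_1=U_{-1}$.

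Let $u$ be the first column of $U_{-1}$. For small $c>0$, put

$$F=(1-c)\mathbf 1\mathbf 1^\top/k+c\,\mathbb I_k,\qquad H=\big[\,U_{-1}\quad (1-c)u\mathbf 1^\top+c\,\mathbb I_k\,\big].$$

Then $T_{-1}=\mathbb I$ and $T_1=Q$ both solve $(F,H)$. Both matrices $FT_\sigma$ are stochastic, and the first $D_0$ columns of $T_\sigma^{-1}H$ are $U_\sigma$.

STEP 2: *Two applications of Lemma 6.* Apply the lemma with $s=0$. This gives a system $(F',H')$ of rank $k+3$ with solutions $T'_{-1}$ and $T'_1$. Apply the lemma again to the transposed system and its solutions $(T'_{\pm1})^{-\top}$, this time letting $s$ vary, and transpose back.

The result is a continuous family of nonnegative matrices $X_s$ of rank $K$ that contain $FH$ as a submatrix. They have $3K-2$ rows and $D_0+3K-8$ columns. Repeat added rows and columns to reach size $V\times D$, and place the $D_0$ columns of interest first.

By part (b), each $X_s$ has a decomposition into $K$ nonnegative rank-one terms. Consider any such decomposition. By part (a) for the second application, it restricts to a solution $T'$ of $(F',H')$ such that

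$$(T'_\tau)^{-1}T'\ge0\quad\text{for some }\tau=\pm1\text{ with }\tau s\ge0.$$

By part (a) for the first application, $T'$ is block lower triangular with diagonal blocks $\Delta_\sigma$ and $T$, and $T^{-1}T_\sigma\ge0$. The diagonal blocks of $(T'_\tau)^{-1}T'$ give

$$\Delta_\tau^{-1}\Delta_\sigma\ge0\qquad\text{and}\qquad T_\tau^{-1}T\ge0.$$

Neither triangle in (3) contains the other, so $\sigma=\tau$. Then $T_\tau^{-1}T$ and its inverse are both nonnegative, and so $T=T_\tau$ up to a monomial factor.

Thus, on the submatrix $FH$, every decomposition of $X_s$ has six zero terms, and its other terms are those of $T_\tau$ for some $\tau$ with $\tau s\ge0$.

STEP 3: *The fork.* Multiply all added rows of $X_s$ by $\kappa>0$, and rescale the columns to sum to one. Call the result $P_s$. The share of a topic in document $d$ is the fraction of the mass of column $d$ that its rank-one term contributes.

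In the first $D_0$ columns, the original rows have total mass one, divided among the terms according to $U_\tau$. The added rows have mass $O(\kappa)$, uniformly in $s$. So in every factorization of $P_s$, the first $D_0$ columns of $W$ are within $O(\kappa)$ of $U_\tau$ padded with zeros, up to labels. For small $\kappa$, small intervals around $h(U_{-1})$ and $h(U_1)$ give a fork of resolution $\delta$ on $\Lambda=[-\frac12,\frac12]$.

Let $R$ be untestable, and take the sequences given by Lemma 3 with $m=1$. For each fixed $N$ and every estimator,

$$\mathbb E_{\theta_n}|\widehat g-g(\theta_n)|+\mathbb E_{\theta'_n}|\widehat g-g(\theta'_n)|\ \ge\ 2\delta\big(1-\mathrm{TV}(\mathbb P_{\theta_n},\mathbb P_{\theta'_n})\big)\ \to\ 2\delta .$$

Hence $\operatorname{err}(R)\ge\delta$. Now let $\delta\uparrow\omega_{K-6}/2$.

*Upper bound in Theorem 3.* Observationally equivalent parameters have $g$-values within $\omega_K$ of each other. Fix $\mathcal K$ and $\varepsilon>0$. By (F1) there is $r>0$ such that two parameters with products in $\mathcal K$ and within $2r$ of each other have $g$-values within $\omega_K+\varepsilon$.

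Report the midpoint of the range of $g$ over $\{\theta:P(\theta)\in\mathcal K,\ \|P(\theta)-\widehat P\|\le r\}$, or zero if this set is empty. Since $h$ is bounded, (1) shows that the maximal risk is at most $(\omega_K+\varepsilon)/2+o(1)$. $\square$

### A.6 Proofs of Theorem 4 and Corollary 1

In each of the three cases, Appendices A.3–A.5 provide a fork of order $L$ and resolution $\delta$. Take $\rho$ and $\mathcal K$ from Lemma 1.

*Proof of Theorem 4.* Let $N_0=2D/\rho^2$, so that $2r\le\rho$. By (1) and Markov's inequality, $\|\widehat P-P(\theta)\|>r$ has probability at most $\beta$ under any $\theta$.

*Size.* Let $\theta\in R$, and suppose $\|\widehat P-P(\theta)\|\le r$. Rejection then requires that $P(\theta)\in\mathcal K$ and that some $\widehat g_j$ be farther than $\delta$ from $g(\theta)$. By accuracy, the rejection probability is at most $\beta+m\beta$.

*Power.* Let $\mu_i(\lambda)$ be the probability under $P_\lambda$ that $\widehat g$ is within $\delta$ of $G_i$. These functions are continuous. They sum to at most one, because the events are disjoint. So no point lies in $L$ of the open sets $\operatorname{st}(i)\cap\{\mu_i>1/L\}$. By Lemma 2 these sets do not cover $\Lambda$. Hence there is $\lambda$ such that

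$$\mu_i(\lambda)\le1/L\quad\text{for all } i \text{ with }\lambda\in\operatorname{st}(i).$$

Generate the data from a positive factorization of $P_\lambda$, and suppose $\|\widehat P-P_\lambda\|\le r$. Every $\theta$ examined by the test has $\|P(\theta)-P_\lambda\|\le\rho$. So $P(\theta)\in\mathcal K$, and $g(\theta)\in G_i$ for some $i$ with $\lambda\in\operatorname{st}(i)$. The test can therefore accept only if all $m$ estimates are within $\delta$ of one such $G_i$. By independence, the acceptance probability is at most

$$\beta+\sum_{i:\,\lambda\in\operatorname{st}(i)}\mu_i(\lambda)^m\ \le\ \beta+L^{1-m}.\qquad\square$$

*Proof of Corollary 1.* Let $\mathcal U$ be the connected component of $\{P\in\mathcal P:\min_\lambda\|P-P_\lambda\|<\rho\}$ that contains the fork. It is an open subset of the manifold $\mathcal P^\circ$. For $P\in\mathcal U$, let $\iota(P)$ be the vertex $i$ with $g(s(P))\in G_i$.

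By Lemma 1(a), $\iota$ equals $i$ in a neighborhood of $P_i$, for each vertex $i$. So $\iota$ is not almost everywhere constant on $\mathcal U$. By connectedness, it is not almost everywhere constant on some coordinate cube with compact closure in $\mathcal U$.

Let $E_{j,\varepsilon}$ be the set of $x$ such that $x$ and $x+\varepsilon e_j$ both lie in the cube and have different values of $\iota$. Then

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}\sum_j\operatorname{vol}(E_{j,\varepsilon})>0.$$

Otherwise the indicator of each set $\{\iota=i\}$ would have zero distributional gradient, and would be almost everywhere constant.

Take $\varepsilon=N^{-1/2}$. The entries of $P$ are bounded away from zero on the cube, so the laws of $Y$ at $x$ and at $x+\varepsilon e_j$ have uniformly bounded Kullback–Leibler divergence. For $x\in E_{j,\varepsilon}$, the two targets are more than $2\delta$ apart. By the Bretagnolle–Huber inequality, the two error probabilities then sum to at least a positive constant. Integrating over $x$ shows that the error probability has integral at least $c'N^{-1/2}$ over the cube, for some $c'>0$.

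Finally, $P(\cdot)$ is a submersion at positive parameters by (F3), and the Dirichlet density is positive and continuous there. The law of $AW$ therefore dominates a positive multiple of Lebesgue measure on the cube. This proves the bound. $\square$
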